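# From Averaging to Waves: A Sharp Speed Limit for Gaussian Mean Field Embeddings of a Rope

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph Controllable Embeddings (Cheng et al., 2025) evolve object features by averaging over neighbors with adaptive weights and applying one shared operator. We determine how fast an action can spread through this model when all objects start with the same feature. On a chain, weights that decrease with Euclidean feature distance obey the Cramér bound of uniform weights, up to a polynomial factor. This includes the Gaussian weights at every bandwidth, feature dimension and action size. We apply the bound to a linear rope with wave speed $c$, driven from rest at one object. If the shared operator has norm at most $e^\gamma$, $\gamma\ge0$, and the decoder is local, then the least gain that predicts $M$ steps to a fixed accuracy is $\exp(M\max\{I(c)-\gamma,0\}+o(M))$. Here $I$ is the rate function of the uniform walk. Uniform weights attain this exponent, using dimension $M$ and object-specific decoders. For $\gamma<I(c)$, the open-loop feature cost is exponentially insensitive to the sign of a nearly reachable target. A different potential predicts the same rope with gain $O(\sqrt M)$ and a nonexpansive operator.

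## 1 Introduction

To control a system of many objects, a model must predict how a local action affects distant objects. In ropes and other inertial systems this effect travels as a wave. We ask how far adaptive neighbor weights can improve a latent model's ability to carry it.

**Controllable Embedding.** Compositional Koopman operators (Li et al., 2020) assign a linear block to each type of relation. Cheng et al. (2025) propose Graph Controllable Embeddings (GCE). Their **Hom+Mean** form replaces the history blocks by one operator applied to a Boltzmann–Gibbs average. They attribute its accuracy to the non-uniform weights and obtain their best results with a Gaussian potential. Their theorems bound estimation error and leave open which dynamics the form can express.

**Propagation on Graphs.** Fixed reversible weights spread information diffusively (Carne, 1985; Varopoulos, 1985). The over-squashing bounds of Di Giovanni et al. (2023) also use a fixed aggregation matrix. Dembo et al. (2019) obtain Gaussian bounds for changing conductances when the vertex weights are monotone or vary slowly. Without such a condition, a walk on $\mathbb Z$ can have positive speed (Amir et al., 2020). Gaussian attention weights need not satisfy either condition and can be arbitrarily small. Oversmoothing theorems do cover attention (Wu et al., 2023, 2024), but they describe collapse at long times, at rates depending on the graph and the smallest weight.

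Our contributions are the following.

(1) **A sharp speed limit.** Starting from equal features on a chain, distance-based weights never improve the propagation exponent of uniform weights. A diffusive bound holds on all graphs of bounded degree (Theorem 1).

(2) **Consequences for prediction and control.** For a rope driven from rest, a local decoder and a given bound on the operator norm, we find the exact exponential cost of prediction (Theorem 2). We also give an obstruction to open-loop planning (Theorem 3).

(3) **A separation between potentials.** On the same task, attending to large features reduces the required gain from exponential to $O(\sqrt M)$ (Theorem 4).

The proof combines the energy argument for mean shift (Cheng, 1995; Yamasaki and Tanaka, 2024) with the exponential weights of Gaffney (1959) and Davies (1987). The sharp exponent comes from a new inequality: on a chain, uniform edge weights maximize the growth of the exponentially weighted gradient (Lemma 2).

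## 2 Preliminaries

**Notation and Setup.** Objects are the vertices of an undirected graph of bounded degree, and $j\sim i$ denotes adjacency. Object $i$ has a feature $z_t^i$ in a real Hilbert space of any dimension. For an edge $e$, $\nabla_e z$ is the difference of its two features.

Let $X_k$ be a sum of $k$ independent uniform elements of $\{-1,0,1\}$, and put $\Pi_k^i=P(X_k=i)$. Define
$$\Lambda(\theta)=\frac{1+2\cosh\theta}{3},\qquad I(v)=\sup_{\theta\ge0}\{\theta v-\log\Lambda(\theta)\}.$$
On $[0,1]$, $I$ increases continuously and strictly from $0$ to $\log3$. It is infinite for $v>1$. Cramér's theorem states that $P(X_k\ge vk)=e^{-kI(v)+o(k)}$ for $0<v<1$.

**Definition 1 (Mean field rollout).** Given a potential $f$, a shared operator $\mathcal C$ and inputs $u_t^i$, set
$$z_{t+1}^i=\mathcal C\Big(\sum_j\alpha_t^{ij}z_t^j\Big)+u_t^i,\qquad \alpha_t^{ij}\propto e^{f(z_t^i,z_t^j)}.\tag{1}$$
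The weights are normalized over $i$ and its neighbors. The rollout is *distance-based* if $e^{f(z,z')}=g(\|z-z'\|^2)$ for a nonincreasing $g:[0,\infty)\to[0,1]$ with $g(0)=1$. It *starts at rest* if $z_0^i=\bar z_0$ for all $i$. In that case $\bar z_{t+1}=\mathcal C\bar z_t$ is the rollout without inputs.

Equation (1) is Hom+Mean, with $u_t^i$ its action term. The Gaussian potential has $g(s)=e^{-s/2\sigma^2}$, and uniform weights have $g\equiv1$.

**Problem Formulation.** Fix $0<c<1$. The rope has one object for each $i\in\mathbb Z$, observed through its velocity and strain $o^i=(p^i,q^i)$:
$$q_{t+1}^i=q_t^i+c(p_t^{i+1}-p_t^i),\qquad p_{t+1}^i=p_t^i+c(q_{t+1}^i-q_{t+1}^{i-1})+a_t\mathbf 1_{i=0}.\tag{2}$$
Here $o_0=0$ and $|a_t|\le1$. With additive centered noise, (2) describes the mean trajectory. By linearity,
$$o_t^i=\sum_{k=0}^{t-1}G_k^i\,a_{t-1-k},\qquad G_k^i\in\mathbb R^2,\quad G_k^i=0\ \text{ for }|i|>k.$$
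Over any finite horizon, $\mathbb Z$ may be replaced by a sufficiently long ring. On a ring at rest, a shared message passing encoder of any depth gives all objects the same feature.

A *model* of the rope is a rollout on the chain that starts at rest, together with the following data.

- The input $u_t^i$ is a function of $i$ and $a_t$. It has norm at most $b$ and vanishes for $|i|>1$.
- The prediction $\hat o_t^i$ is a function $D^i$ of the features within a fixed distance $r$ of $i$. It is $L$-Lipschitz for the norm $\max_j\|z^j\|$ and may depend on $i$.

The *gain* of the model is $K=bL$, which is unchanged by rescaling the features. Fix $0<\varepsilon<1/4$. The model is *accurate to horizon $M$* if $|\hat o_t^i-o_t^i|\le\varepsilon$ for all objects, all $t\le M$ and all action sequences.

## 3 Limits of Mean Field Embeddings

### 3.1 Foundation: A Speed Limit at Every Bandwidth

**Theorem 1 (Speed limit).** Consider a distance-based rollout starting at rest, with $\|\mathcal C\|\le e^\gamma$, $\gamma\ge0$. Suppose the inputs have norm at most $b$ and vanish outside a finite set $S$. Let $t\ge1$.

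(a) On the chain with $S=\{-1,0,1\}$, every $n$ with $|n|\ge2$ satisfies
$$\|z_t^n-\bar z_t\|\le bt^2\exp\Big(\gamma t-t\,I\Big(\frac{|n|-2}{t}\Big)\Big).\tag{3}$$

(b) On a graph of maximum degree $\Delta$, every object $i$ at distance $n\ge1$ from $S$ satisfies
$$\|z_t^i-\bar z_t\|\le bt^2\sqrt{\Delta|S|}\,\exp\Big(\gamma t-\frac{n^2}{6\Delta t}\Big).$$

Both bounds remain true if $\mathcal C$ is replaced by shared, time-dependent, nonlinear maps with Lipschitz constant at most $e^\gamma$.

The proof is in Appendix A.1. The bounds do not involve $g$, which may be discontinuous. The last sentence of the theorem extends them to deep networks with distance attention of fixed bandwidth.

### 3.2 Consequences: Prediction and Control

Let $K_\gamma(M)$ be the infimum of the gain over all distance-based models with $\|\mathcal C\|\le e^\gamma$ that are accurate to horizon $M$.

**Theorem 2 (Exact cost of prediction).** For every $\gamma\ge0$,
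$$\lim_{M\to\infty}\frac{\log K_\gamma(M)}{M}=\max\{I(c)-\gamma,\,0\}.$$
If $\gamma>I(c)$, then $K_\gamma(M)$ is bounded. Both statements also hold if only Gaussian weights, or only uniform weights, are allowed.

The proof is in Appendix A.2. For $\gamma<I(c)$, the best horizon at gain $K$ is therefore
$$(1+o(1))\,\frac{\log K}{I(c)-\gamma}.$$
Optimizing the bandwidth does not improve even the leading constant. For example, $I(1/2)\approx0.197$. With $c=1/2$ and $\|\mathcal C\|\le1$, each doubling of the gain asymptotically buys about $3.5$ steps.

GCE plans in feature space, without the decoder. Suppose the encoding $\psi^i(y)$ of a target $y$ has norm at most $R$ and depends only on objects within distance $r$ of $i$. With identity state cost and any action penalty $\ell\ge0$, the open-loop objective is
$$J_y(a)=\sum_{t=1}^M\sum_{|i|\le M+r}\|z_t^i-\psi^i(y)\|^2+\ell(a).$$
Call $J_y(a)-\inf J_y$ the *suboptimality* of $a$. The *control error* is $\|o_M-y\|_2/\|y\|_2$.

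**Theorem 3 (Nearly indistinguishable targets).** Let $0<\eta<I(c)-\gamma$. For every large $M$ there is a target $y$ with the following properties.

(a) Each of $y$ and $-y$ can be reached with control error $O(M^{-1/2})$. Every single plan has control error at least $1$ for one of them.

(b) In every distance-based model with $\|\mathcal C\|\le e^\gamma$, the suboptimalities of any plan for $J_y$ and $J_{-y}$ differ by at most $bRe^{-\eta M}$.

Thus minimizing the feature cost to tolerance $bRe^{-\eta M}$ does not guarantee a smaller control error than applying no action. The proof is in Appendix A.3.

### 3.3 Comparison of Different Potentials

**Theorem 4 (Attention to magnitude).** Let $c_0=\sqrt{(1+c)/(1-c)}$ and $\beta\ge c_0M\log3/\varepsilon$. There is a model with potential $f(z,z')=\beta\|z'\|_1$, feature dimension $M$, $\|\mathcal C\|\le1$ and gain at most $c_0\sqrt M$ that is accurate to horizon $M$.

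The proof is in Appendix A.4. The table compares the embeddings on the rope (2).

| Embedding | Gain for horizon $M$ |
|---|---|
| One operator, $\lVert\mathcal C\rVert\le1$, uniform weights | $e^{I(c)M+o(M)}$ |
| One operator, $\lVert\mathcal C\rVert\le1$, best distance-based weights | $e^{I(c)M+o(M)}$ |
| One operator, $\lVert\mathcal C\rVert\le1$, attention to magnitude | $O(\sqrt M)$ |
| Separate operators for self, left and right (**Dense**) | at most $1$ |

The last row is (2) itself, with $z=o$.

## 4 Constructions

**Features.** Both constructions store past actions in a shift register. The feature space is $\mathbb R^M$, with basis $e_0,\dots,e_{M-1}$ and coordinates $z[k]$. Set
$$\bar z_0=0,\qquad u_t^i=a_te_0\mathbf 1_{i=0},\qquad \mathcal Ce_k=e^\gamma e_{k+1},\qquad e_M:=0.$$
Then $b=1$ and $\|\mathcal C\|\le e^\gamma$.

**Decoder for Uniform Weights.** Given $v\in(c,1)$ and an integer $k_0$, let $\mathcal K_i$ be the set of $k<M$ such that $|i|\le vk$ or $|i|\le k\le k_0$. Define
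$$D^i(z)=\sum_{k\in\mathcal K_i}\frac{G_k^i}{e^{\gamma k}\Pi_k^i}\,z^i[k].\tag{4}$$
This decoder undoes the attenuation caused by averaging.

**Decoder for Attention to Magnitude.** Take $\gamma=0$ and
$$D^i(z)=\sum_{k<M}G_k^i\,z^i[k].\tag{5}$$
Each object approximately copies its neighbor on the side of the actuator, so there is almost no attenuation to undo.

## 5 Result Analysis

*(1) Does the speed limit follow from linearizing at rest?* No. The potential of Theorem 4 gives the same linearization at rest as uniform weights, yet it needs exponentially less gain.

*(2) Does it hold for all symmetric edge weights in $[0,1]$?* No. The following is a variant of the examples of Amir et al. (2020) and Dembo et al. (2019, Remark 1.10). Give self-loops weight $1$, every third edge weight $0$, and the other edges weight $1$. Translate this pattern by one object per step. The position of the associated walk within its triple is a Markov chain with stationary law $(6,3,4)/13$, listed from rear to front. The walk therefore has speed $\frac12\cdot\frac{6-4}{13}=\frac1{13}$.

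With scalar features, $\bar z_0=0$, $\mathcal C=1$ and unit input at the origin, $z_t^n$ is the expected number of visits to the origin by the walk that reads the weights backward in time. Orient the pattern so that this walk drifts left. Then $z_t^{\lfloor t/14\rfloor}\ge1-o(1)$, which violates (3). So Theorem 1 depends on how the weights respond to the features.

*(3) What about the $\ell_1$ Laplace potential, or a stable operator with large norm?* Here we prove a weaker statement: an inverse polynomial floor on the error (Appendix A.5).

**Proposition 1.** Consider a model with $f(z,z')=-(\|z-z'\|/\lambda)^m$, where $m\in\{1,2\}$ and $\lambda>0$. Suppose $u_t^i=a_tB^i$, and $\mathcal C$ is linear with $\|\mathcal C^k\|\le\rho$ for $0\le k\le M$. Any norm may be used, provided $b$, $L$ and $\rho$ are measured in it. Fix $v\in(0,c)$. If $M$ is large in terms of $c,v,r$, and $1\le K\le e^{MI(v)}/\rho$, then the worst-case prediction error at time $M$ is at least $1/(64\rho^2KM^3)$.

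## 6 Conclusion

For a rope driven from rest, Gaussian mean field weights have the same optimal prediction exponent as uniform weights. Improving the exponent requires a change such as a more expansive operator, a different potential, or separate neighbor operators.

Our lower bounds assume equal features at rest, so they do not cover encoders that use absolute positions. The sharp bound does not cover the von Mises–Fisher or $\ell_1$ Laplace potentials. Whether it extends, at fixed accuracy, to all operators with bounded powers remains open. The constructions predict from rest, with object-specific decoders and dimension $M$.

## References

- G. Amir, I. Benjamini, O. Gurel-Gurevich, G. Kozma. Random walk in changing environment. *Stochastic Process. Appl.*, 2020.
- T. K. Carne. A transmutation formula for Markov chains. *Bull. Sci. Math.*, 1985.
- X. Cheng, Y. Yang, W. Jiang, C. Yuan, Z. Sun, Y. Hu. From embedding to control: representations for stochastic multi-object systems. arXiv:2510.26344, 2025.
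- Y. Cheng. Mean shift, mode seeking, and clustering. *IEEE TPAMI*, 1995.
- E. B. Davies. Explicit constants for Gaussian upper bounds on heat kernels. *Amer. J. Math.*, 1987.
- A. Dembo, R. Huang, T. Zheng. Random walks among time increasing conductances: heat kernel estimates. *Probab. Theory Related Fields*, 2019. arXiv:1705.07534.
- F. Di Giovanni, L. Giusti, F. Barbero, G. Luise, P. Liò, M. Bronstein. On over-squashing in message passing neural networks: the impact of width, depth, and topology. *ICML*, 2023.
- M. P. Gaffney. The conservation property of the heat equation on Riemannian manifolds. *Comm. Pure Appl. Math.*, 1959.
- Y. Li, H. He, J. Wu, D. Katabi, A. Torralba. Learning compositional Koopman operators for model-based control. *ICLR*, 2020.
- N. Th. Varopoulos. Long range estimates for Markov chains. *Bull. Sci. Math.*, 1985.
- X. Wu, A. Ajorlou, Z. Wu, A. Jadbabaie. Demystifying oversmoothing in attention-based graph neural networks. *NeurIPS*, 2023.
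- X. Wu, A. Ajorlou, Y. Wang, S. Jegelka, A. Jadbabaie. On the role of attention masks and LayerNorm in transformers. *NeurIPS*, 2024.
- R. Yamasaki, T. Tanaka. Convergence analysis of blurring mean shift. arXiv:2402.15146, 2024.

## A Theoretical Analysis

### A.1 Proof of Theorem 1

All feature configurations below are constant outside a finite set. For edge weights $w_e\in[0,1]$, put
$$Z_i=1+\sum_{j\sim i}w_{ij},\qquad \delta^i=\frac1{Z_i}\sum_{j\sim i}w_{ij}(z^j-z^i).$$
When $w_e=g(\|\nabla_ez\|^2)$, the average in (1) is $z^i+\delta^i$. Given positive numbers $\mu_e$, define
$$\mathcal Q_w(z)=\sum_e\mu_ew_e\|\nabla_ez\|^2.$$

**Step 1: From fixed weights to adaptive weights.**

**Lemma 1.** Suppose $A\ge1$ and $\mathcal Q_w(z+\delta)\le A^2\mathcal Q_w(z)$ for all $w$ and $z$. Suppose also that $\sum_e\mu_e\|\nabla_eu_t\|^2\le U^2$ for all $t$. Then the rollout of Theorem 1 satisfies, for $i\notin S$,
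$$\|z_t^i-\bar z_t\|\le\frac{t^2\,U\,(e^\gamma A)^t}{4\min_{e\ni i}\sqrt{\mu_e}}.$$

*Proof.* Let $\varphi(s)=\int_0^sg$ and
$$\mathcal E(z)^2=\sum_e\mu_e\,\varphi(\|\nabla_ez\|^2).$$
Since $g$ is nonincreasing,
$$\varphi(s')\le\varphi(s)+g(s)(s'-s),\qquad sg(s)\le\varphi(s)\le s.$$
With $w_e=g(\|\nabla_ez\|^2)$, these inequalities give $\mathcal Q_w(z)\le\mathcal E(z)^2$ and
$$\mathcal E(z+\delta)^2\le\mathcal E(z)^2+\mathcal Q_w(z+\delta)-\mathcal Q_w(z)\le A^2\mathcal E(z)^2.$$

The function $h(x)=\sqrt{\varphi(x^2)}$ is nondecreasing, and $h(x)/x$ is nonincreasing and at most $1$. Hence $h(e^\gamma x+x')\le e^\gamma h(x)+x'$ for $x,x'\ge0$. The shared map multiplies each edge length by at most $e^\gamma$. Minkowski's inequality therefore gives
$$\mathcal E(z_{t+1})\le e^\gamma A\,\mathcal E(z_t)+U.$$
As $\mathcal E(z_0)=0$, we obtain $\mathcal E(z_k)\le kU(e^\gamma A)^k$.

By Cauchy–Schwarz,
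$$\|\delta^i\|\le\frac{\sqrt{Z_i-1}}{Z_i}\Big(\sum_{e\ni i}w_e\|\nabla_ez\|^2\Big)^{1/2}\le\frac{\mathcal E(z)}{2\min_{e\ni i}\sqrt{\mu_e}}.$$
For $i\notin S$ we have $\|z_t^i-\bar z_t\|\le\sum_{k<t}e^{\gamma(t-k)}\|\delta_k^i\|$. Substituting the last two bounds proves the lemma. ∎

**Step 2: Uniform weights are extremal on the chain.**

**Lemma 2.** On the chain, let $\mu_{\{i,i+1\}}=e^{\theta(2i+1)}$ with $\theta\ge0$. Then $\mathcal Q_w(z+\delta)\le\Lambda(\theta)^2\mathcal Q_w(z)$ for all $w$ and $z$.

*Proof.* For $e=\{i,i+1\}$ let $Y_e=\sqrt{\mu_ew_e}\,(z^{i+1}-z^i)$, so that $\mathcal Q_w(z)=\|Y\|^2$. At object $i$, label the left and right edges by $-$ and $+$. Put $x_\pm=w_\pm/Z_i$ and $\kappa=\sqrt{x_-x_+}$.

Substituting the definition of $\delta$ shows that $z\mapsto z+\delta$ sends $Y$ to $\sum_iT_iY$, where $T_i$ acts on the two edges at $i$ by
$$T_i=\begin{pmatrix}\frac12-x_-&\kappa e^{-\theta}\\ \kappa e^{\theta}&\frac12-x_+\end{pmatrix}.$$
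Let $P_\pm=(1+2e^{\pm\theta})/6$, so that $P_++P_-=\Lambda(\theta)$. We claim that
$$N=\operatorname{diag}(P_-,P_+)^{-1/2}\;T_i\;\operatorname{diag}(P_+,P_-)^{-1/2}$$
has norm at most $1$. Granting this, every edge vector $Y'$ satisfies
$$\langle Y',T_iY\rangle\le\big(P_-\|Y'_-\|^2+P_+\|Y'_+\|^2\big)^{1/2}\big(P_+\|Y_-\|^2+P_-\|Y_+\|^2\big)^{1/2}.$$
Each edge is a left edge once and a right edge once. Summing over $i$ with Cauchy–Schwarz gives $\|\sum_iT_i\|\le\Lambda(\theta)$, as required.

To prove the claim, put
$$s=36P_+P_-=5+4\cosh\theta\ge9,\qquad \tau=(\tfrac12-x_-)^2+(\tfrac12-x_+)^2.$$
The diagonal entries of $N$ are $6(\frac12-x_\pm)/\sqrt s$, and the off-diagonal entries are $6\kappa/(2+e^{\pm\theta})$. The numbers $2+e^{\pm\theta}$ have product $s$ and sum $(s+3)/2$. Therefore
$$\|N\|_F^2=\frac{36\tau}{s}+\frac{9\kappa^2(s^2-2s+9)}{s^2},\qquad \det N=\frac{9(1-2x_--2x_+)}{s}.$$
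In particular $|\det N|\le1$. Let $\sigma_1\ge\sigma_2$ be the singular values of $N$. Then
$$F(s):=s^2(1-\sigma_1^2)(1-\sigma_2^2)=(1-9\kappa^2)s^2+(18\kappa^2-36\tau)s+\text{const},$$
where the constant does not depend on $s$. This quadratic has three properties.

- $F(9)=0$. At $\theta=0$, $N=2T_i$ is symmetric and differs from the identity by a matrix of rank at most one.
- $F'(9)=18-144\kappa^2-36\tau=36(w_-+w_+-2w_-w_+)/Z_i^2\ge0$, because $w_\pm\in[0,1]$.
- $1-9\kappa^2\ge0$, because $Z_i\ge1+2\sqrt{w_-w_+}\ge3\sqrt{w_-w_+}$.

Hence $F(s)\ge0$ for $s\ge9$. If $\sigma_1>1$, it follows that $\sigma_2\ge1$, which contradicts $|\det N|\le1$. ∎

**Step 3: Graphs of bounded degree.**

**Lemma 3.** Let $0\le\theta\le1/(3\Delta)$, $m_i=e^{\theta\operatorname{dist}(i,S)}$ and $\mu_{ij}=m_im_j$. Then $\mathcal Q_w(z+\delta)\le(1+3\Delta\theta^2)\mathcal Q_w(z)$.

*Proof.* Components that do not meet $S$ are discarded. Let $\zeta^i=\sum_{j\sim i}(m_j-m_i)w_{ij}(z^j-z^i)$. Expanding the square and collecting terms by object gives
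$$\mathcal Q_w(z+\delta)-\mathcal Q_w(z)=-2\sum_i\big(m_i^2Z_i\|\delta^i\|^2+m_i\langle\delta^i,\zeta^i\rangle\big)+\mathcal Q_w(\delta).$$
Since $e^\theta-1\le1/(2\Delta)$ and $Z_i-1\le\Delta$,
$$\mathcal Q_w(\delta)\le2e^\theta\sum_im_i^2(Z_i-1)\|\delta^i\|^2\le\sum_im_i^2(2Z_i-1)\|\delta^i\|^2.$$
The difference is thus at most
$$\sum_i\big(2m_i\|\delta^i\|\|\zeta^i\|-m_i^2\|\delta^i\|^2\big)\le\sum_i\|\zeta^i\|^2.$$
Finally, $(m_j-m_i)^2\le4\sinh^2(\theta/2)\,\mu_{ij}$. By Cauchy–Schwarz,
$$\sum_i\|\zeta^i\|^2\le8\Delta\sinh^2(\theta/2)\,\mathcal Q_w(z)\le3\Delta\theta^2\mathcal Q_w(z).\qquad∎$$

**Step 4: Choosing $\theta$.** For (a), assume $n\ge2$ by symmetry. Apply Lemmas 1 and 2 with $U=4be^{3\theta/2}$ to get
$$\|z_t^n-\bar z_t\|\le bt^2\big(e^\gamma\Lambda(\theta)\big)^te^{-\theta(n-2)}.$$
Taking the infimum over $\theta\ge0$ gives (3). This form also shows that the right side of (3) is nondecreasing in $t$.

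For (b), the deviation is zero if $n>t$. Otherwise apply Lemmas 1 and 3 with
$$\theta=\frac{n}{3\Delta t},\qquad A=e^{3\Delta\theta^2/2},\qquad U=2b\sqrt{\Delta|S|}\,e^{\theta/2}.$$
Every edge at $i$ has $\sqrt{\mu_e}\ge e^{\theta(n-1/2)}$. Since $e^\theta\le2$, the stated bound follows. ∎

### A.2 Proof of Theorem 2

**Step 1: Lower bound.** Fix $v\in(0,c)$. For large $M$, Lemma 4(c) in Appendix B gives an action sequence and an object $n\ge vM$ with $|o_M^n|\ge1/2$. Zero actions give $o_M^n=0$. The two predictions of an accurate model therefore differ by at least $1/2-2\varepsilon$. Applying (3) to both rollouts, at every object read by $D^n$, gives
$$\tfrac12-2\varepsilon\le2KM^2\exp\Big(\gamma M-M\,I\Big(v-\frac{r+2}{M}\Big)\Big).$$
Let $M\to\infty$ and then $v\uparrow c$. This yields $\liminf M^{-1}\log K_\gamma(M)\ge I(c)-\gamma$. Comparing $a_0=1$ with $a_0=-1$ at time $1$ gives $K\ge1-\varepsilon$, so the limit inferior is also nonnegative.

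**Step 2: Accuracy of the construction.** Use the shift register with uniform weights and decoder (4). Induction on $t$ gives
$$z_t^i[k]=e^{\gamma k}\,\Pi_k^i\,a_{t-1-k}\qquad(k<t\le M),$$
and the other coordinates vanish. The decoder omits only terms with $k>k_0$ and $|i|>vk$. By Lemma 4(b), its error is at most $\varepsilon/2$ for a suitable $k_0$ independent of $M$.

**Step 3: Gain of the construction.** The probability $\Pi_k^i$ is even in $i$ and nonincreasing in $|i|$. This follows by induction from $\Pi_{k+1}^i-\Pi_{k+1}^{i+1}=(\Pi_k^{i-1}-\Pi_k^{i+2})/3$. So for $|i|\le vk$, Cramér's theorem gives
$$\Pi_k^i\ge\frac{P(X_k\ge vk)}{k+1}=e^{-kI(v)+o(k)}.$$
Together with $|G_k^i|\le c_0$ from Lemma 4(a), this shows
$$K\le O(1)+\sum_{k<M}e^{k(I(v)-\gamma)+o(k)}.$$
Letting $v\downarrow c$ proves the upper bound on the limit. If $\gamma>I(c)$, choose $v$ with $I(v)<\gamma$, and the sum is bounded.

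For fixed $M$, the Gaussian rollout converges to the uniform one as $\sigma\to\infty$, uniformly over actions. A large bandwidth therefore gives error at most $\varepsilon$ with the same gain. ∎

### A.3 Proof of Theorem 3

Choose $v<c$ with $I(v)-\gamma>\eta$, and take $y$ from Lemma 4(c). That lemma and linearity give the reachability claim. The rest of (a) follows from $\|o-y\|_2+\|o+y\|_2\ge2\|y\|_2$.

For (b), expanding the squares gives
$$J_y(a)-J_{-y}(a)=\text{const}-2\sum_{t,i}\big\langle z_t^i-\bar z_t,\ \psi^i(y)-\psi^i(-y)\big\rangle,$$
with a constant independent of $a$. Terms with $|i|<vM-r$ vanish because the encoder is local. By (3) and its monotonicity in $t$, the nonconstant part has absolute value at most
$$4bR\,M^3(2M+2r+1)\exp\Big(\gamma M-M\,I\Big(v-\frac{r+2}{M}\Big)\Big).$$
The two suboptimalities differ by at most twice this quantity, which is at most $bRe^{-\eta M}$ for large $M$. ∎

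### A.4 Proof of Theorem 4

Use the shift register with $\gamma=0$ and decoder (5). By induction, for $k<t\le M$,
$$z_t^i[k]=\lambda_{t,k}^i\,a_{t-1-k},\qquad 0\le\lambda_{t,k}^i\le\mathbf 1_{k\ge|i|},$$
and the other coordinates vanish. At a given time, no coordinate takes opposite signs at different objects. Also, the shift discards nothing before time $M$. Hence $n_t^i=\|z_t^i\|_1$ satisfies
$$n_{t+1}^i=\sum_j\alpha_t^{ij}n_t^j+|a_t|\mathbf 1_{i=0}\ \ge\ \max_{|j-i|\le1}n_t^j-\frac{\log3}{\beta}+|a_t|\mathbf 1_{i=0}.$$
The inequality holds because $\beta\sum_j\alpha^{ij}n^j$ equals $\log\sum_je^{\beta n^j}$ minus the entropy of the three weights.

The quantity $\bar n_t^i=\sum_{|i|\le k<t}|a_{t-1-k}|$ satisfies
$$\bar n_{t+1}^i=\max_{|j-i|\le1}\bar n_t^j+|a_t|\mathbf 1_{i=0}.$$
Thus $\bar n_t^i-n_t^i\le t\log3/\beta$, and
$$|\hat o_t^i-o_t^i|\le c_0\sum_{|i|\le k<t}(1-\lambda_{t,k}^i)|a_{t-1-k}|=c_0(\bar n_t^i-n_t^i)\le\varepsilon.$$
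By Cauchy–Schwarz, (5) has Lipschitz constant at most $c_0\sqrt M$. ∎

### A.5 Proof of Proposition 1

Fix $v'\in(v,c)$. Lemma 4(c) gives actions $a$ and an object $n\ge v'M$ with $|o_M^n|\ge1/2$. Let $E$ be the worst-case error at time $M$. For $0<h\le1$, comparing the actions $ha$ with zero actions gives
$$\frac h2-2E\le L\max_{|j-n|\le r}\|z_M^j-\bar z_M\|.\tag{6}$$

**Case 1: $\lambda\le1/(4\rho LM)$.** Each averaging step moves a feature by at most $2\sup_{x\ge0}xe^{-(x/\lambda)^m}\le\lambda$. For $j\ge2$, the deviation $z_M^j-\bar z_M=\sum_{k<M}\mathcal C^{M-k}\delta_k^j$ therefore has norm at most $\rho M\lambda$. Taking $h=1$ in (6) gives $E\ge1/8$.

**Case 2: $\lambda>1/(4\rho LM)$.** Take $h=1/(8\rho^2KM^3)$. Unrolling (1) gives
$$z_t^j-\bar z_t=\sum_{k<t}\sum_{|l|\le1}(\alpha_{t-1}\cdots\alpha_{t-k})^{jl}\;ha_{t-1-k}\,\mathcal C^kB^l.$$
The matrix products are stochastic, so this deviation has norm at most $h\rho bM$. Neighboring features thus differ by at most $\lambda/M$, and every weight is at most $e^{1/M}/3$. Each product is then bounded entrywise by $e\,\Pi_k^{j-l}$.

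By Chernoff's bound, the right side of (6) is at most
$$e\,h\rho KM\exp\Big(-M\,I\Big(v'-\frac{r+1}{M}\Big)\Big).$$
This is at most $h/4$ for large $M$. Hence $E\ge h/8$. ∎

## B Auxiliary Lemma

The following properties of the discrete wave equation are standard. We include proofs for completeness.

**Lemma 4.** The rope (2) has the following properties.

(a) Every power of the unforced update has $\ell^2$ operator norm at most $c_0$. In particular, $|G_k^i|\le c_0$.

(b) For $v>c$ there are $c_1,c_2>0$ such that $|G_k^i|\le c_1e^{-c_2k}$ whenever $|i|>vk$.

(c) For $0<v<c$ and all large $M$, there are an action sequence and a state $y$ supported on $vM\le|i|\le cM$ such that $\|y\|_2=\Theta(\sqrt M)$ and $\|o_M-y\|_2=O(1)$. Moreover, $|o_M^n|\ge1/2$ for some $n\ge vM$.

*Proof.* (a) Let $(Wp)^i=c(p^{i+1}-p^i)$. The unforced update is $q'=q+Wp$, $p'=p-W^*q'$. Direct expansion shows that it conserves $\|p\|^2+\|q\|^2+\langle q,Wp\rangle$. Since $\|W\|\le2c$, this form lies between $1-c$ and $1+c$ times $\|p\|^2+\|q\|^2$.

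(b) The Fourier symbol of the update is an entire, $2\pi$-periodic $2\times2$ matrix with determinant $1$ and trace $2-4c^2\sin^2(\xi/2)$. Its eigenvalues are $e^{\pm\mathrm i\omega}$, where $\omega(\xi)=2\arcsin(c\sin(\xi/2))$. The function $\omega$ is periodic and analytic in a strip. On the real axis it is real and satisfies $|\omega'|\le c$.

Fix $v'\in(c,v)$. For a small $\theta>0$ we have $|\operatorname{Im}\omega|\le v'\theta$ on the lines $\operatorname{Im}\xi=\pm\theta$. Unitary triangularization bounds the $k$th power of the symbol there by $O(k+1)e^{kv'\theta}$. Shifting the contour in the inversion formula gives $|G_k^i|\le O(k+1)e^{\theta(v'k-|i|)}$, which implies the claim.

(c) Choose a smooth $\chi:\mathbb R\to[0,1]$ supported in $(0,1-v/c)$ and equal to $1$ on an interval. Set $a_k=\chi(k/M)$ and
$$\tilde p_k^i=\frac1{2c}\,\chi\Big(\frac{k-|i|/c}{M}\Big),\qquad \tilde q_k^i=\begin{cases}-\tilde p_k^i,&i\ge0,\\ \tilde p_k^i,&i<0.\end{cases}$$
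This state vanishes at $k=0$. When it is substituted into (2), the first-order Taylor terms cancel at every $i\ne0$. This leaves a residual $O(M^{-2})$ at $O(M)$ objects. At $i=0$ the residual is $O(M^{-1})$, because $c(\tilde q_{k+1}^0-\tilde q_{k+1}^{-1})=-a_k+O(M^{-1})$.

Each step therefore has $\ell^2$ residual $O(M^{-1})$. By (a), the state $y=(\tilde p_M,\tilde q_M)$ satisfies $\|o_M-y\|_2=O(1)$. Its support and norm are as stated. Finally, $\tilde p_M^n=1/(2c)$ at $\Theta(M)$ objects $n\ge vM$. At one of them, $p_M^n\ge1/(2c)-O(M^{-1/2})>1/2$. ∎
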